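\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{assumption}{Assumption}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Exp}{\mathcal{E}}
\newcommand{\m}{\mathfrak{m}}

\title{Well-posedness of robust utility maximization with penalized volatility:
a logarithmic integral criterion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study utility maximization when an adversarial market chooses the covariance
of asset returns, without any bound, and pays a convex penalty for its choice.
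For every increasing concave utility we prove that the game has a value, and we
give an exact formula for the horizon at which this value becomes infinite.
Before that horizon, if marginal utility vanishes at infinity, the game has a
saddle point in feedback form. No condition on asymptotic elasticity is needed.
It follows that a penalty makes the problem well posed for all utilities if and
only if a logarithmic integral converges. For one asset and a penalty $F$ on the
variance, the condition is $\int^\infty \Sigma^{-2}\log F(\Sigma)\,d\Sigma<\infty$.
It holds for penalties of polynomial growth, under which even a risk-neutral
investor with unlimited leverage has a finite value. It fails whenever the
covariance is confined to a bounded set.
\end{abstract}

\noindent AMS subject classifications: 91G10, 49K35, 91A15, 93E20, 35K55

\section{Introduction}

The subject of this paper is the well-posedness of continuous-time utility
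maximization under volatility uncertainty. For a known Black--Scholes model and a
power utility, \citet{Mer} solved the investment problem explicitly. With a
general utility $U$, two things can go wrong. The value may be infinite, as it is
for a risk-neutral investor, and a finite value may fail to be attained. For
smooth utilities with the Inada property, \citet{KS} showed that the asymptotic
elasticity condition $\limsup_{x\to\infty}xU'(x)/U(x)<1$ is exactly what is needed
for a finite value to be attained in every arbitrage-free model.

In robust portfolio optimization, an adversary selects the model. \citet{Sch}
developed a duality theory with penalties for dominated families of models, which
excludes volatility uncertainty. His existence theorem assumes that the dual
problem is finite model by model. For uncertain volatility, \citet{MPZ} and
\citet{NN} treat logarithmic, power or exponential utilities. \citet{BKN} and
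\citet{CN} prove duality for compact parameter sets, and obtain optimizers of a
relaxed problem by means of medial limits. Recently, \citet{KW} constructed saddle
points for very general objectives, again for a compact parameter set and without
penalty. In their setting the worst model has constant coefficients.

\citet{GLLN} proposed to abandon the parameter range. In their approach the market
may choose any covariance $\Sigma$ at a running cost $F(\Sigma)$, and the penalty
is meant to supply the coercivity that yields an optimal solution. Their theorems,
however, keep both players in compact sets. This leaves open the question on which
the approach rests: which penalties give a well-posed problem when nothing is
bounded? Enlarging the range does not answer it. We shall see a utility whose
value is infinite for every bounded range of covariances, although the unbounded
game has a finite value and a saddle point.

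Our answer has three parts. Let $b$ be the vector of excess returns, and set
\begin{equation}\label{eq:Pi}
f(s)=\min\{F(\Sigma):\Sigma\succeq s\,bb^\top\},\qquad
\Pi(x)=\int_0^\infty\frac{\log^+\big(f(s)\wedge x\big)}{s^2}\,ds .
\end{equation}
First, the game always has a value. It is finite for horizons $T<T^*$ and infinite
for $T>T^*$, where
\begin{equation}\label{eq:Tstar}
T^*=\liminf_{x\to\infty}\frac{(\log U'(x))^2}{2\,\Pi(x)}
\quad\text{if }\Pi(\infty)=\infty,\qquad
T^*=\infty\quad\text{if }\Pi(\infty)<\infty .
\end{equation}
Second, if $T<T^*$ and $U'(\infty)=0$, there is a saddle point. The investor holds
the tangency portfolio, scaled so that the volatility of her wealth depends only
on time and wealth. This holds even when the asymptotic elasticity equals one and
every Black--Scholes model gives her infinite utility. Third, the problem is
therefore well posed for all utilities if and only if
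\begin{equation}\label{eq:LI}
\int_1^\infty\frac{\log^+f(s)}{s^2}\,ds<\infty .
\end{equation}
Asymptotic elasticity is the sharp condition on the utility when the model is
arbitrary. Condition \eqref{eq:LI} is the sharp condition on the penalty when the
utility is arbitrary.

Several ingredients come from earlier work. The Legendre transform turns the
Hamilton--Jacobi--Bellman--Isaacs (HJBI) equation into an integrated nonlinear
diffusion equation, for which $\Pi$ plays the role of the pressure. In this light,
\eqref{eq:Tstar} interpolates between the Gaussian growth condition for the heat
equation \citep{Wid} and the absence of any growth condition for fast diffusion
\citep{HP}. \citet{LQ} prove interior estimates for related equations under
structural conditions, and use the martingale property of the time derivative
along the associated diffusion. Here that property takes the place of asymptotic
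elasticity. The idea of rescaling the portfolio by the observed covariance, so
that its variance is the same in all models, is taken from \citet{KW}.

We proceed as follows. Section~\ref{s:form} formulates the game and
Section~\ref{s:dual} introduces a one-dimensional dual problem. In
Section~\ref{s:saddle} we construct a saddle point when the dual value is finite,
and deduce that the game always has a value. Section~\ref{s:horizon} establishes
\eqref{eq:Tstar} and \eqref{eq:LI}, and Section~\ref{s:ex} gives examples. The
longer proofs are in the appendices.

\section{Problem formulation}\label{s:form}

The market contains a bond with interest rate $r$ and $d$ risky assets with
\[
dS^i_t/S^i_t=\mu^i\,dt+(\Sigma_t^{1/2}dW_t)^i,\qquad 1\le i\le d .
\]
As in the main problem of \citet{GLLN}, the drift is known and the covariance is
uncertain. We assume $b:=\mu-r\mathbf 1\ne0$. Let $\mathbb S^d_+$ be the cone of
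positive semi-definite matrices, ordered by $\succeq$. The maximal Sharpe ratio
under $\Sigma\in\mathbb S^d_+$ is
\[
\theta(\Sigma)=\sup\{\alpha^\top b:\alpha^\top\Sigma\alpha\le1\}\in(0,\infty].
\]
Thus $\theta(\Sigma)\le\gamma$ if and only if $\Sigma\succeq\gamma^{-2}bb^\top$. A
finite supremum is attained by the tangency portfolio
$\nu(\Sigma)=\Sigma^+b/\theta(\Sigma)$, where $\Sigma^+$ is the pseudo-inverse. If
$\theta(\Sigma)=\infty$ we set $\nu(\Sigma)=0$.

\begin{defn}
A \emph{model} $\m$ on $[0,T]$ is a filtered probability space satisfying the
usual conditions, with a $d$-dimensional Brownian motion $W$ and a progressively
measurable $\mathbb S^d_+$-valued process $\Sigma$, such that
$\E\int_0^TF(\Sigma_t)dt<\infty$ and $\int_0^T\theta(\Sigma_t)^2dt<\infty$ a.s.
\end{defn}

The last requirement only excludes arbitrage of the first kind. In a model we
write
\[
\theta_t=\theta(\Sigma_t),\qquad
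B=\int\nu(\Sigma)^\top\Sigma^{1/2}dW,\qquad
Z=\Exp\Big(-\int\theta\,dB\Big),
\]
where $\Exp$ is the stochastic exponential. The process $B$ is a scalar Brownian
motion, and the tangency portfolio has excess return $\theta_t\,dt+dB_t$.

\begin{defn}
A \emph{portfolio} in a model is a progressively measurable $\R^d$-valued process
$\alpha$ with $\int_0^t\alpha_s^\top\Sigma_s\alpha_s\,ds<\infty$ a.s.\ for all
$t<T$. Its discounted wealth solves
\begin{equation}\label{eq:X}
dX_t=X_t\,\alpha_t^\top\big(b\,dt+\Sigma_t^{1/2}dW_t\big),\qquad X_0=x>0 .
\end{equation}
A \emph{feedback strategy} is a Borel function $\Gamma$ such that, in every model,
\eqref{eq:X} with $\alpha_t=\Gamma(t,X_t,\Sigma_t)$ has a unique solution on
$[0,T)$ and $\alpha$ is a portfolio.
\end{defn}

Since $XZ$ is a positive local martingale and $Z_T>0$, the limit
$X_T\in[0,\infty)$ exists. A feedback strategy uses only observable quantities,
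because $\Sigma$ is determined by the quadratic variation of prices.

Discounting replaces $U(x)$ by $U(e^{rT}x)$. This does not change
\eqref{eq:Tstar}, since $\Pi(cx)-\Pi(x)$ is bounded by Lemma~\ref{l:basic} below.
We therefore take $r=0$.

\subsection{Robust value functions}

We absorb the weight $\lambda_0$ of \citet{GLLN} into $F$. The payoff is
\[
J(\alpha,\m)=\E\Big[U(X_T)+\int_0^TF(\Sigma_t)\,dt\Big],
\]
with $J=-\infty$ if $\E[U(X_T)^-]=\infty$. The lower and upper values are
\[
v_-(T,x)=\sup_\Gamma\inf_\m J(\Gamma,\m),\qquad
v_+(T,x)=\inf_\m\sup_\alpha J(\alpha,\m).
\]
In $v_-$ the investor announces a feedback strategy and the market replies. In
$v_+$ she is told the whole model and may use any portfolio. Clearly
$v_-\le v_+$.

\subsection{Assumptions}

The following two assumptions are always in force.

\begin{assumption}\label{a:U}
The utility $U:(0,\infty)\to\R$ is strictly increasing and concave. We put
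$U(0)=U(0+)$ and write $U'$ for the right derivative.
\end{assumption}

\begin{assumption}\label{a:F}
The penalty $F:\mathbb S^d_+\to[0,\infty]$ is convex and lower semicontinuous,
$F(\Sigma)\to\infty$ as $|\Sigma|\to\infty$, and $F(\Sigma_0)=0$ for some positive
definite $\Sigma_0$. We put $\theta_0=\theta(\Sigma_0)$.
\end{assumption}

A bounded range of covariances is included, by letting $F=\infty$ outside it.

\section{The dual control problem}\label{s:dual}

The penalty enters the problem only through the cost of lowering the Sharpe
ratio. For $\gamma,m,z>0$, define
\begin{gather*}
\varphi(\gamma)=\min\{F(\Sigma):\theta(\Sigma)\le\gamma\}=f(\gamma^{-2}),\qquad
A(m)=\min\{\theta(\Sigma)^2:F(\Sigma)\le m\},\\
G(z)=\min_{\gamma>0}\big\{\varphi(\gamma)+\tfrac12z\gamma^2\big\},
\end{gather*}
with $\varphi(0)=\infty$ and $G(0)=0$. Note that $\varphi(\gamma)\le m$ if and
only if $\gamma^2\ge A(m)$.

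\begin{lem}\label{l:basic}
\emph{(a)} The functions $\varphi$ and $a\mapsto\varphi(\sqrt a)$ are convex,
nonincreasing and lower semicontinuous, and $\varphi=0$ on $[\theta_0,\infty)$.
The function $A$ is continuous and nonincreasing, with values in $(0,\theta_0^2]$.
For $x\ge1$ and $s,m>0$,
\begin{equation}\label{eq:A}
\Pi(x)=\int_1^xA(m)\frac{dm}{m},\qquad A(m)\,s\le1+\frac{f(s)}m .
\end{equation}
\emph{(b)} There is a Borel map $\hat\Sigma$ such that
$\theta(\hat\Sigma(\gamma))=\gamma$ and $F(\hat\Sigma(\gamma))=\varphi(\gamma)$
whenever $\gamma\le\theta_0$ and $\varphi(\gamma)<\infty$.

\noindent\emph{(c)} The minimizer $\hat\gamma(z)\in(0,\theta_0]$ in $G(z)$ is
unique and locally Lipschitz in $z>0$. The function $G$ is a concave increasing
homeomorphism of $[0,\infty)$ with $G'=\hat\gamma^2/2$, and
\begin{equation}\label{eq:G}
\varphi(\gamma)-\varphi(\hat\gamma)+z\hat\gamma\,(\gamma-\hat\gamma)\ge0
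\quad(\gamma>0),\qquad zG'(z)\le G(z)\le2zG'(z).
\end{equation}
\end{lem}

\begin{proof}
(a) The sublevel sets of $F$ are compact and convex. So $f$ is convex,
nondecreasing and lower semicontinuous, vanishes on $[0,\theta_0^{-2}]$ and tends
to infinity. This gives the properties of $\varphi$. The function
$\theta(\Sigma)^2=\sup_\alpha(2\alpha^\top b-\alpha^\top\Sigma\alpha)$ is
positive, convex and lower semicontinuous. Hence $A$ is positive, convex and
finite, and so continuous. As $f(s)>m$ exactly when $s>1/A(m)$, Fubini's theorem
gives the formula for $\Pi$. The inequality in \eqref{eq:A} is clear unless
$m<f(s)<\infty$. In that case convexity gives $f(sm/f(s))\le m$, that is,
$A(m)s\le f(s)/m$.

(b) Let $\hat\Sigma(\gamma)$ be the point nearest to $\Sigma_0$ in the compact
convex set $\{\theta\le\gamma,\ F\le\varphi(\gamma)\}$. This map is Borel because
its graph is Borel. If $\theta(\hat\Sigma(\gamma))<\gamma$, a small step towards
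$\Sigma_0$ would stay in the set, which is impossible.

(c) The minimized function is strictly convex, and the first inequality in
\eqref{eq:G} is its first-order condition. Adding this condition for two values
$z_1,z_2$ gives $|\hat\gamma(z_1)-\hat\gamma(z_2)|\le\theta_0|z_1-z_2|/z_1$. As a
minimum of affine functions with a continuous minimizer, $G$ is concave with
$G'=\hat\gamma^2/2$. Also $zG'\le G\le\theta_0^2z/2$. For $c>1$, convexity of $f$
gives $\varphi(c\hat\gamma)\le c^{-2}\varphi(\hat\gamma)$, whence
$(1-c^{-2})\varphi(\hat\gamma)\le z\hat\gamma^2(c-1)$. Letting $c\downarrow1$, we
get $\varphi(\hat\gamma)\le z\hat\gamma^2/2$, that is, $G\le2zG'$. In particular
$G(z)/\sqrt z$ is nondecreasing, so $G(\infty)=\infty$.
\end{proof}

A \emph{control} on $[0,\tau]$ is a progressively measurable process $\gamma$ with
values in $(0,\theta_0]$ and $\E\int_0^\tau\varphi(\gamma_t)dt<\infty$, on some
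filtered probability space with a scalar Brownian motion $B$. Write
$Z^\gamma=\Exp(-\int\gamma\,dB)$ and $V(y)=\sup_{x>0}(U(x)-xy)$, which may be
infinite. We define
\begin{equation}\label{eq:w}
w(\tau,y)=\inf_\gamma\E\Big[V(yZ^\gamma_\tau)+\int_0^\tau\varphi(\gamma_t)dt\Big],
\qquad v(\tau,x)=\inf_{y>0}\{w(\tau,y)+xy\}.
\end{equation}
The dual value $w$ is nonincreasing in $y$. By Jensen's inequality it is
nondecreasing in $\tau$, and
\begin{equation}\label{eq:low}
w(\tau,y)\ge V(y)\ge U(1)-y .
\end{equation}

\begin{prop}\label{p:weak}
Every control $\gamma$ on $[0,T]$ is realized by a model $\m^\gamma$ with
$\Sigma_t=\hat\Sigma(\gamma_t)$ and the same process $B$. For every portfolio in
this model and every $y>0$,
\[
J(\alpha,\m^\gamma)\le\E\Big[V(yZ^\gamma_T)+\int_0^T\varphi(\gamma_t)dt\Big]+xy .
\]
In particular $v_-\le v_+\le v$.
\end{prop}

\begin{proof}
Adjoin an independent $d$-dimensional Brownian motion $W'$. With the unit vector
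$e_t=\Sigma_t^{1/2}\nu(\Sigma_t)$, set $dW=e\,dB+(I-ee^\top)dW'$. This defines a
model with $Z=Z^\gamma$. Now use $U(X_T)\le V(yZ_T)+yX_TZ_T$ and
$\E[X_TZ_T]\le x$.
\end{proof}

\section{Existence of a saddle point and of a value}\label{s:saddle}

We first work under the hypothesis that, for some $T_1>T$,
\begin{equation}\label{eq:H}
w(T_1,y)<\infty\quad\text{for all }y>0. \tag{H}
\end{equation}
This is automatic if $U$ is bounded above. In Section~\ref{s:horizon} we verify it
whenever $T<T^*$ and $U'(\infty)=0$.

\begin{prop}\label{p:pde}
Under \eqref{eq:H}, $w$ is $C^{1,2}$ on $(0,T_1)\times(0,\infty)$, continuous up
to $\tau=0$, and
\[
w_\tau=G(y^2w_{yy}),\qquad w(0,\cdot)=V .
\]
The function $w_\tau$ is positive and $C^{1,2}$, and $-w_y(\tau,\cdot)$ is a
decreasing bijection of $(0,\infty)$.
\end{prop}

\begin{proof}
See Appendix~\ref{ap:pde}.
\end{proof}

By conjugacy, $v$ is then $C^{1,2}$ with $v_x>0>v_{xx}$. It solves
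$v_\tau=G(-v_x^2/v_{xx})$, which is the HJBI equation with unconstrained controls.
The difficulty lies in the verification. Under the worst-case model we only know
that $U(X_T)$ is integrable, and under other models we have no upper bound at all.
Mass could therefore be lost when a localization is removed. The next theorem
shows that it is not.

\begin{thm}[Saddle point]\label{t:saddle}
Assume \eqref{eq:H}. With all derivatives evaluated at $(T-t,x)$, let
\begin{equation}\label{eq:fb}
\gamma^*(t,x)=\hat\gamma\Big(-\frac{v_x^2}{v_{xx}}\Big),\qquad
\Gamma^*(t,x,\Sigma)=-\frac{v_x}{x\,v_{xx}}\,\gamma^*(t,x)\,\nu(\Sigma).
\end{equation}
Then $\Gamma^*$ is a feedback strategy. For each initial wealth $x$ there is a
model $\m^*$, in which $\Sigma_t=\hat\Sigma(\gamma^*(t,X_t))$ along the wealth $X$
of $\Gamma^*$, such that
\[
J(\alpha,\m^*)\le v(T,x)\le J(\Gamma^*,\m)
\]
for every portfolio $\alpha$ in $\m^*$ and every model $\m$.
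\end{thm}

\begin{proof}
See Appendix~\ref{ap:saddle}.
\end{proof}

Approximating $U$ from below, we obtain a value without hypothesis \eqref{eq:H}.

\begin{thm}[Value]\label{t:value}
For all $T,x>0$ we have $v_-(T,x)=v_+(T,x)=v(T,x)\in(-\infty,\infty]$.
\end{thm}

\begin{proof}
See Appendix~\ref{ap:value}.
\end{proof}

\section{The critical horizon}\label{s:horizon}

To decide whether the value is finite, we give an explicit strategy to each
player. The market keeps the state price density under control while spending at
an integrable rate.

\begin{prop}\label{p:market}
Let $0<T<T'$. There are a control $\gamma$ on $[0,T]$, a constant $C$ and a random
variable $N_T>0$ with $\E N_T\le1$ such that
\[
(\log Z^\gamma_T)^2\le2T'\,\Pi(N_T)+C\quad\text{a.s.}
\]
\end{prop}

\begin{proof}
See Appendix~\ref{ap:market}.
\end{proof}

The investor matches this bound by holding the minimum-variance portfolio with a
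fixed expected return until her wealth reaches a given level.

\begin{prop}\label{p:investor}
Suppose that $\Pi(\infty)=\infty$, and let $0<T'<T$ and $x_0>0$. There are
$c,n_0>0$ with the following property. For every real $n\ge n_0$ and every model,
some portfolio with initial wealth $x_0$ satisfies $X_T\le n$ and
\[
\E\Big[X_T+\int_0^TF(\Sigma_t)dt\Big]\ge c\,\exp\sqrt{2T'\,\Pi(n)} .
\]
\end{prop}

\begin{proof}
See Appendix~\ref{ap:investor}.
\end{proof}

Together these give our main result.

\begin{thm}[Critical horizon]\label{t:main}
Define $T^*$ by \eqref{eq:Tstar}, and let $x>0$.
\begin{enumerate}
\item[(a)] If $T<T^*$, then $v_-(T,x)=v_+(T,x)<\infty$. If moreover
$U'(\infty)=0$, then \eqref{eq:H} holds and $(\Gamma^*,\m^*)$ is a saddle point.
\item[(b)] If $T>T^*$, then $v_-(T,x)=v_+(T,x)=\infty$.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $T<T_1<T'<T''<T^*$, and apply Proposition~\ref{p:market} on $[0,T_1]$.
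Write $Z=Z^\gamma_{T_1}$ and $N=N_{T_1}$.

If $\Pi(\infty)<\infty$, then $Z\ge c$ for some constant $c>0$. Hence
$w(T_1,y)<\infty$ as soon as $cy>U'(\infty)$.

If $\Pi(\infty)=\infty$, then $T^*>0$ forces $U'(\infty)=0$. Given $y>0$, there is
$n_1$ such that
\[
U'(n)\le\exp\big(-\sqrt{2T''\Pi(n)}\big)\le y\exp\big(-\sqrt{2T'\Pi(n)+C}\big)
\qquad(n\ge n_1).
\]
Thus $U'(N\vee n_1)\le yZ$. The supremum defining $V(yZ)$ can then be restricted
to $(0,N\vee n_1]$, so $V(yZ)\le U(N\vee n_1)$. This is integrable, because $U$ is
concave and $\E N\le1$. Hence \eqref{eq:H} holds.

In both cases the claims follow from Theorems~\ref{t:saddle} and~\ref{t:value}.

(b) Here $\Pi(\infty)=\infty$. Take $T^*<T''<T'<T$ and $x_0=x/2$. In any model,
the investor keeps $x_0$ in the bond and invests the rest as in
Proposition~\ref{p:investor}. For $0\le X\le n$ and $n\ge x_0$,
\[
U(x_0+X)\ge U(x_0\vee X)\ge U(x_0)+U'(n)(X-x_0).
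\]
Therefore, for all large $n$,
\[
v_+(T,x)\ge U(x_0)-x_0U'(x_0)+c\,(U'(n)\wedge1)\exp\sqrt{2T'\Pi(n)} .
\]
Along some sequence $n\to\infty$ we have $|\log U'(n)|\le\sqrt{2T''\Pi(n)}$. So
$v_+=\infty$, and Theorem~\ref{t:value} gives $v_-=\infty$.
\end{proof}

\begin{cor}[Logarithmic integral criterion]\label{c:LI}
For a penalty $F$, the following are equivalent.
\begin{enumerate}
\item[(i)] The integral \eqref{eq:LI} converges.
\item[(ii)] The value is finite for every utility, horizon and initial wealth.
\item[(iii)] For $U(x)=x$, the value is finite for some horizon and initial
wealth.
\item[(iv)] For every utility with $U'(\infty)=0$, every horizon and every initial
wealth, the game has a finite value and a saddle point.
\end{enumerate}
\end{cor}

\begin{proof}
Condition (i) means $\Pi(\infty)<\infty$. By Theorem~\ref{t:main}(a) it implies
the other three. If it fails, then $T^*=0$ both for $U(x)=x$ and for the utility
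with $U'(x)=\exp(-\Pi(x)^{1/4})$. By Theorem~\ref{t:main}(b), the other three fail
as well.
\end{proof}

\section{Examples}\label{s:ex}

\subsection{Penalties of polynomial growth}

Since $f(s)\le F(s|b|^2I)$, every penalty of polynomial growth satisfies
\eqref{eq:LI}. This covers $\lambda_0(\sigma-\sigma_0)^2$ and
$\lambda_0\|\Sigma-\Sigma_0\|_2^2$ from \citet{GLLN}. For one asset with $b>0$, the
mechanism can be seen directly. The volatility $\sigma_t=b(1+e^{W_t+t/2})$ has
moments of all orders and gives $Z_t=\frac12(1+e^{-W_t-t/2})\ge\frac12$. Hence
$\E X_T\le2x$ for every portfolio.

By \eqref{eq:A}, multiplying $F$ by a positive constant changes $\Pi$ by a bounded
amount. So $T^*$ does not depend on the weight $\lambda_0$. By comparison of
payoffs, both values are also finite for $T<T^*$ and infinite for $T>T^*$ under
any penalty $\tilde F(t,S,\Sigma)$ that lies between $C^{-1}F-C$ and $CF+C$. This
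includes $\lambda_0\|\Sigma\|_2^2$, and quadratic penalties around a bounded local
volatility.

\subsection{Exponential penalties}

Let $d=1$, so that $f(s)=F(b^2s)$ for large $s$. If
$\log F(\Sigma)\sim\Sigma/(\log\Sigma)^q$, then \eqref{eq:LI} holds exactly when
$q>1$. If $\log F(\Sigma)\sim\Sigma^q$, then $A(m)\sim b^2(\log m)^{-1/q}$. Hence
$T^*=\infty$ for $q<1$, while
\[
T^*=\liminf_{x\to\infty}\frac{(\log U'(x))^2}{2b^2\log\log x}\quad(q=1),\qquad
T^*=\frac{q-1}{q}\liminf_{x\to\infty}
\frac{(\log U'(x))^2}{2b^2(\log x)^{1-1/q}}\quad(q>1).
\]

\subsection{Bounded ranges}

If $F=\infty$ outside a bounded set, then $A(\infty)>0$ and
$\Pi(x)\sim A(\infty)\log x$. The critical horizon is that of a Black--Scholes
model with squared Sharpe ratio $A(\infty)$. Now take $U'(x)=1/\log(e+x)$, which
has asymptotic elasticity one. Then $T^*=0$ for every bounded range, and in
particular for every Black--Scholes model. With the penalty
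$\lambda_0\|\Sigma-\Sigma_0\|_2^2$ and no range, the same investor has a finite
value and an optimal strategy at every horizon. So the free problem is not the
limit of problems with large ranges.

\section{Conclusion}

We have determined when a convex penalty on the covariance can replace a priori
bounds in robust utility maximization. The penalty and the utility together fix
the critical horizon \eqref{eq:Tstar}. Before it the value is finite and, when
marginal utility vanishes at infinity, it is attained by the volatility-targeting
strategy \eqref{eq:fb}. The penalties that work for every investor are those with
a convergent logarithmic integral. We have not treated finiteness at $T=T^*$,
attainment when $U'(\infty)>0$, or uncertainty in the drift.

\begin{thebibliography}{99}

\bibitem[Az\'ema et~al.(1980)]{AGY}
Az\'ema, J., R.~F. Gundy and M.~Yor (1980). Sur l'int\'egrabilit\'e uniforme des
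martingales continues. \emph{S\'eminaire de Probabilit\'es XIV}, 53--61.

\bibitem[Bartl et~al.(2021)]{BKN}
Bartl, D., M.~Kupper and A.~Neufeld (2021). Duality theory for robust utility
maximisation. \emph{Finance Stoch.} 25, 469--503.

\bibitem[Criens and Niemann(2023)]{CN}
Criens, D. and L.~Niemann (2023). Robust utility maximization with nonlinear
continuous semimartingales. arXiv:2206.14015.

\bibitem[Guo et~al.(2019)]{GLLN}
Guo, I., N.~Langren\'e, G.~Loeper and W.~Ning (2019). Robust utility maximization
under model uncertainty via a penalization approach. arXiv:1907.13345, revised
2020.

\bibitem[Herrero and Pierre(1985)]{HP}
Herrero, M.~A. and M.~Pierre (1985). The Cauchy problem for $u_t=\Delta u^m$ when
$0<m<1$. \emph{Trans. Amer. Math. Soc.} 291, 145--158.

\bibitem[Kim and Wong(2026)]{KW}
Kim, J. and H.~Y. Wong (2026). Robust stochastic optimization in diffusion
markets. arXiv:2612.16151.

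\bibitem[Kramkov and Schachermayer(1999)]{KS}
Kramkov, D. and W.~Schachermayer (1999). The asymptotic elasticity of utility
functions and optimal investment in incomplete markets. \emph{Ann. Appl. Probab.}
9, 904--950.

\bibitem[Krylov and Safonov(1981)]{KrS}
Krylov, N.~V. and M.~V. Safonov (1981). A certain property of solutions of
parabolic equations with measurable coefficients. \emph{Math. USSR Izv.} 16,
151--164.

\bibitem[Ladyzhenskaya et~al.(1968)]{LSU}
Ladyzhenskaya, O.~A., V.~A. Solonnikov and N.~N. Ural'tseva (1968). \emph{Linear
and Quasi-linear Equations of Parabolic Type}. American Mathematical Society.

\bibitem[Loeper and Quir\'os(2018)]{LQ}
Loeper, G. and F.~Quir\'os (2018). Interior second derivatives estimates for
nonlinear diffusions. arXiv:1812.11253.

\bibitem[Matoussi et~al.(2015)]{MPZ}
Matoussi, A., D.~Possama\"i and C.~Zhou (2015). Robust utility maximization in
nondominated models with 2BSDE: the uncertain volatility model. \emph{Math.
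Finance} 25, 258--287.

\bibitem[Merton(1969)]{Mer}
Merton, R.~C. (1969). Lifetime portfolio selection under uncertainty: the
continuous-time case. \emph{Rev. Econ. Stat.} 51, 247--257.

\bibitem[Neufeld and Nutz(2018)]{NN}
Neufeld, A. and M.~Nutz (2018). Robust utility maximization with L\'evy processes.
\emph{Math. Finance} 28, 82--105.

\bibitem[Schied(2007)]{Sch}
Schied, A. (2007). Optimal investments for risk- and ambiguity-averse preferences:
a duality approach. \emph{Finance Stoch.} 11, 107--129.

\bibitem[Tan and Touzi(2013)]{TT}
Tan, X. and N.~Touzi (2013). Optimal transportation under controlled stochastic
dynamics. \emph{Ann. Probab.} 41, 3201--3240.

\bibitem[Widder(1944)]{Wid}
Widder, D.~V. (1944). Positive temperatures on an infinite rod. \emph{Trans. Amer.
Math. Soc.} 55, 85--95.

\end{thebibliography}

\appendix
\section{Appendices}

\subsection{Lower semicontinuity of the dual value}

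The following compactness argument is standard in semimartingale transport
\citep{TT}.

\begin{lem}\label{l:lsc}
Let $V_n:(0,\infty)\to\R$ be convex and nonincreasing, with
$V_n(y)\ge-C(1+y)$ and $V_n\to V$ pointwise. Define $w_n$ by \eqref{eq:w} with
$V_n$ in place of $V$. Then $\liminf_n w_n(\tau,y)\ge w(\tau,y)$.
\end{lem}

\begin{proof}
We may assume that the lower limit is a finite limit. Choose $1/n$-optimal
controls $\gamma^n$ and put $M^n=\int\gamma^ndB^n$. As the controls are bounded, a
subsequence of $(M^n,\langle M^n\rangle)$ converges in law. The limit has the form
$(M,\langle M\rangle)$, where $M$ is a continuous martingale with
$d\langle M\rangle_t=\gamma_t^2dt$ and $0\le\gamma\le\theta_0$. By Skorokhod's
theorem we may take the convergence to be almost sure.

Then $(\gamma^n)^2\to\gamma^2$ weakly in $L^2(0,\tau)$, path by path. Since
$a\mapsto\varphi(\sqrt a)$ is convex and lower semicontinuous,
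$\int\varphi(\gamma)\le\liminf\int\varphi(\gamma^n)$. Next, if $y_n\to y'>0$, then
$\liminf V_n(y_n)\ge V(y'+)=V(y')$ by monotonicity. Apply Fatou's lemma to
\[
V_n(yZ^{\gamma^n}_\tau)+C(1+yZ^{\gamma^n}_\tau)
+\int_0^\tau\varphi(\gamma^n_t)\,dt\ \ge0 .
\]
All the stochastic exponentials have mean one, so
$\E[V(y\Exp(-M)_\tau)+\int\varphi(\gamma)]\le\lim w_n(\tau,y)$. In particular
$\gamma>0$ a.e. Hence $B=\int\gamma^{-1}dM$ is a Brownian motion and $\gamma$ is a
control.
\end{proof}

\subsection{Proof of Proposition~\ref{p:pde}}\label{ap:pde}

We regard functions of $y$ also as functions of $\xi=\log y$, and write
$\D=\partial_\xi^2-\partial_\xi=y^2\partial_y^2$. We use three standard facts
about classical solutions of $u_\tau=g\,\D u$, where $g$ lies between two positive
constants.
\begin{enumerate}
\item[(P1)] Solutions satisfy interior H\"older estimates, and nonnegative
solutions satisfy the parabolic Harnack inequality. The constants depend on $g$
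only through its bounds \citep{KrS}.
\item[(P2)] If $g$ is H\"older continuous, then $u_\tau$, $u_\xi$ and $u_{\xi\xi}$
satisfy interior H\"older estimates \citep[Chapter~IV]{LSU}.
\item[(P3)] Let $g=c(u)$ with $c$ Lipschitz, and let the initial datum be bounded
and Lipschitz. The Cauchy problem has a solution that is classical for $\tau>0$,
continuous up to $\tau=0$, and lies between the bounds of the datum. For smooth
data this is in \citet[Chapter~V, \S8]{LSU}. The general case follows by
mollification, using (P1), (P2) and quadratic barriers at $\tau=0$.
\end{enumerate}

\emph{Step 1: approximation.} Let $x_1=1,x_2,\dots$ be dense in $(0,\infty)$.
Mollify the convex function $\max_{j\le n}(U(x_j)-x_jy)$ with a symmetric kernel,
so that it increases by at most $1/n$, and add $-n^{-1}\log y$. The resulting
functions $V_n$ are convex and decreasing, converge pointwise to $V$, and satisfy
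\begin{equation}\label{eq:Vn}
U(1)-2y\le V_n(y)\le V(y)+(1-\log y)/n .
\end{equation}
Moreover $\D V_n$ is bounded, Lipschitz in $\xi$, and at least $1/n$.

Let $u_n$ be given by (P3), with $c=G'\circ G^{-1}$ on the range of the datum
$G(\D V_n)$. Put $z_n=G^{-1}(u_n)$, $w_n=V_n+\int_0^\tau u_n$ and
$p_n=\partial_\xi w_n$. Since $\partial_\tau z_n=\D u_n$, we have $\D w_n=z_n>0$
and $\partial_\tau w_n=G(\D w_n)$. Both $w_n-V_n$ and $\D(w_n-V_n)$ are bounded
for $\tau\le T_1$, so $|p_n|\le C_n(1+y)$.

For any control, the process
$w_n(\tau-t,yZ^\gamma_t)+\int_0^t\varphi(\gamma)$ has drift
$\varphi(\gamma)+z_n\gamma^2/2-G(z_n)\ge0$ and a square-integrable martingale
part. The drift vanishes for the bounded, locally Lipschitz feedback
$\gamma=\hat\gamma(z_n)$. So $w_n$ is the dual value associated with $V_n$. By
Lemma~\ref{l:lsc} and \eqref{eq:Vn}, $w_n\to w$ pointwise.

By \eqref{eq:H} and $V_n\le w_n\le w_n(T_1,\cdot)$, the $w_n$ are uniformly
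bounded on compact subsets of $[0,T_1]\times\R$. By convexity in $y$, so are the
$p_n\le0$.

\emph{Step 2: boundary behaviour.} Fix $y$ and a control on $[0,T_1]$ with
$\E V(yZ^\gamma_{T_1})<\infty$. The variables $V(yZ^\gamma_\tau)$ are uniformly
integrable, by Jensen's inequality and \eqref{eq:low}. Restricting the control to
$[0,\tau]$ therefore shows that $w(\tau,y)\downarrow V(y)$ as $\tau\downarrow0$.
The convergence is locally uniform by convexity.

The slope of $w(\tau,\cdot)$ tends to $0$ at infinity, because $w$ is
nonincreasing and $w\ge U(x)-xy$ for every $x>0$. It tends to $-\infty$ at $0$.
This is clear if $U(\infty)=\infty$, since then $V(0+)=\infty$. Otherwise
$w(\tau,0+)=U(\infty)$, and $(U(\infty)-V(y))/y\to\infty$ as $y\downarrow0$,
because $U$ is strictly increasing. The control $\gamma\equiv\theta_0$ and Fatou's
lemma give $(U(\infty)-w(\tau,y))/y\to\infty$.

\emph{Step 3: an upper bound for $z_n$.} We use Bernstein's method and drop the
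index $n$. Let $g=G'(z)$ and $L=\partial_\tau-g\D$, so that $Lu=0$. From
$p_\tau=u_\xi$ and $p_\xi=z+p$ we see that $p$ is $C^{1,2}$ and $Lp=0$.

On the rectangle $[0,T_1]\times[\xi_0-1,\xi_0+1]$, let $|p|\le K$ and consider
\[
\Theta=\tau\zeta^2u+p^2,\qquad \zeta=1-(\xi-\xi_0)^2 .
\]
Below, $C$ depends only on $K$, $T_1$ and $\theta_0$. If $\Theta$ attains its
maximum at a point where $\tau\zeta=0$ or $z\le2K$, then $\Theta\le C$. At any
other maximum point we have $z/2\le p_\xi\le z$, $\Theta_\xi=0$ and
\[
0\le L\Theta=\zeta^2u-\tau g\big(u\,\D(\zeta^2)+4\zeta\zeta_\xi u_\xi\big)
-2gp_\xi^2 .
\]
By \eqref{eq:G}, $u\le2gz\le\theta_0^2z$. The equation $\Theta_\xi=0$ then gives
$|\tau\zeta u_\xi|\le Cz/\zeta$. Hence $0\le gz\,(C/\zeta-z/2)$, so
$\zeta z\le 2C$, and again $\Theta$ is bounded by a constant. Thus
$u_n(\tau,\xi_0)\le C/\tau$. As $G(\infty)=\infty$, the $z_n$ are uniformly
bounded on compact subsets of $(0,T_1)\times\R$.

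\emph{Step 4: passage to the limit.} On such compact sets, the coefficients
$G'(z_n)$ lie between positive constants independent of $n$. By (P1), a
subsequence of $u_n$ converges locally uniformly to some $u\ge0$. Then
$w_\tau=u$ and $\D w=z:=G^{-1}(u)$, so $w$ is $C^{1,2}$.

If $u(\tau_0,\xi_0)=0$, the Harnack inequality for $u_n$ gives $u=0$ for all
$\tau<\tau_0$. Then $w(\tau,\cdot)$ is affine in $y$, which contradicts Step~2. So
$u>0$, and $-w_y(\tau,\cdot)$ is a bijection of $(0,\infty)$. Since $G'$ is locally
Lipschitz on $(0,\infty)$, (P2) now applies uniformly in $n$, and $u$ is
$C^{1,2}$. With $p=w_\xi$ and $L=\partial_\tau-G'(z)\D$, we record that $p$ is
$C^{1,2}$ and
\begin{equation}\label{eq:lin}
Lu=0,\qquad Lp=0,\qquad Lw=\varphi(\hat\gamma(z)),\qquad p_\xi=z+p .
\end{equation}
This completes the proof. \qed

\subsection{Proof of Theorem~\ref{t:saddle}}\label{ap:saddle}

Let $y=v_x(T,x)$, so that $v(T,x)=w(T,y)+xy$. The function
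$\vartheta(t,\xi)=\hat\gamma(z(T-t,\xi))$ is bounded by $\theta_0$ and locally
Lipschitz on $[0,T)\times\R$.

\emph{Step 1: the wealth process.} Let $dQ=\gamma_t\,dt+dB_t$, where $B$ is a
Brownian motion and $\gamma$ is progressively measurable with integrable paths.
The equation
\begin{equation}\label{eq:xi}
d\xi_t=-\vartheta(t,\xi_t)\,dQ_t+\tfrac12\vartheta(t,\xi_t)^2dt,\qquad
\xi_0=\log y,
\end{equation}
has a unique solution, which is continuous on $[0,T]$. Define
\[
Y=e^\xi,\qquad X_t=-w_y(T-t,Y_t),\qquad
H_t=v(T-t,X_t)=w(T-t,Y_t)+X_tY_t ,
\]
and put $dB^*=dQ-\vartheta\,dt$. For any $C^{1,2}$ function $h$, It\^o's formula
gives $dh(T-t,\xi_t)=-Lh\,dt-\vartheta h_\xi\,dB^*$. Since $XY=-p$, the identities
\eqref{eq:lin} yield, on $[0,T)$,
\begin{equation}\label{eq:ito}
\begin{aligned}
dY&=-\vartheta Y\,dB^*, & d(XY)&=\vartheta\,(z-XY)\,dB^*,\\
dw&=-\varphi(\vartheta)\,dt+\vartheta XY\,dB^*,\qquad &
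dH&=-\varphi(\vartheta)\,dt+\vartheta z\,dB^* .
\end{aligned}
\end{equation}
The first line implies $dX=(z\vartheta/Y)\,dQ$.

In a model, take $\gamma=\theta$, so that $Q$ is the excess return of the tangency
portfolio. As $z=-v_x^2/v_{xx}$ and $Y=v_x$, the last equation is the wealth
equation of $\Gamma^*$. Its coefficient is locally Lipschitz in $X$, so $X$ is the
only solution. Hence $\Gamma^*$ is a feedback strategy.

\emph{Step 2: the worst-case model.} Solve
$d\xi=-\vartheta\,dB-\frac12\vartheta^2dt$ with $\xi_0=\log y$, and take
$\gamma_t=\vartheta(t,\xi_t)$. Then $B^*=B$ and $Y=yZ^\gamma$. By \eqref{eq:ito}
and \eqref{eq:low}, $w(T-t,Y_t)+\int_0^t\varphi(\gamma)+Y_t$ is a local martingale
bounded below. Fatou's lemma gives
\[
\E\Big[V(Y_T)+\int_0^T\varphi(\gamma_t)dt\Big]\le w(T,y).
\]
So $\gamma$ is a control. By Proposition~\ref{p:weak}, the model $\m^*=\m^\gamma$
satisfies $J(\alpha,\m^*)\le v(T,x)$ for all $\alpha$.

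\emph{Step 3: reduction to a bounded Sharpe ratio.} Fix any model. Let $\xi^1$ and
$\xi$ solve \eqref{eq:xi} with drifts $\theta$ and $\gamma:=\theta\wedge\theta_0$
respectively. By the local Lipschitz property, $\Delta=\xi-\xi^1$ solves a linear
equation
\[
d\Delta=\Delta\,dR+\vartheta(t,\xi^1)(\theta-\gamma)\,dt,\qquad\Delta_0=0,
\]
where $R$ is a continuous semimartingale on $[0,T)$. Variation of constants gives
$\Delta\ge0$. So the true wealth dominates the process $X$ built from $\xi$. Also
$F(\Sigma_t)\ge\varphi(\theta_t)=\varphi(\gamma_t)$. It remains to prove that this
process $X$ satisfies
\begin{equation}\label{eq:goal}
\E[U(X_T)^-]<\infty,\qquad
\E\Big[U(X_T)+\int_0^T\varphi(\gamma_t)dt\Big]\ge v(T,x).
\end{equation}
Put $\delta=\gamma-\vartheta$. Then $|\delta|\le\theta_0$ and
$dB^*=\delta\,dt+dB$. Let $\PP^*$ be the equivalent measure with
$d\PP/d\PP^*=\Exp(\int\delta\,dB^*)_T$, under which $B^*$ is a Brownian motion.
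The variable $\sup_tY_t$ has moments of all orders under both measures.

\emph{Step 4: $XY$ is a uniformly integrable $\PP^*$-martingale.} Since $Lu=0$,
the process $u(T-t,\xi_t)$ is a positive $\PP^*$-local martingale. By
\eqref{eq:G}, $z\vartheta^2\le2u$. Hence
\[
\E^*\int_0^Tz\vartheta^2\,dt\le2T\,u(T,\xi_0)<\infty .
\]
By \eqref{eq:ito}, the $\PP^*$-drift of $-\xi XY$ is
$\vartheta^2(z-XY/2)\le z\vartheta^2$. For large $j$, let
\[
\sigma_j=\inf\{t:|\xi_t|\ge j\}\wedge(T-1/j).
\]
Then $\sigma_j\uparrow T$, and $\E^*[(-\xi XY)_{\sigma_j}]$ is bounded above
uniformly in $j$.

The function $w$ is convex in $y$ and locally bounded, uniformly in $\tau\le T$.
So for each $k\ge0$ there is $C_k$ such that $X\le C_k$ on $\{\xi\ge-k\}$. In
particular $\xi^+XY\le C_0Y^2$, and therefore
$\sup_j\E^*[(\xi^-XY)_{\sigma_j}]<\infty$. For every $k>0$,
\[
XY\le C_kY+k^{-1}\xi^-XY .
\]
Thus the variables $(XY)_{\sigma_j}$ are uniformly integrable, which proves the
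claim.

In particular $X_T=\lim_{t\uparrow T}X_t$ exists. Passing to the limit in
$H_t\le w(T-t,y')+X_ty'$ gives $H_T=V(Y_T)+X_TY_T\le V(y')+X_Ty'$ for all $y'>0$.
Therefore
\begin{equation}\label{eq:term}
U(X_T)=H_T\ge U(1)-Y_T+X_TY_T .
\end{equation}
This proves the first part of \eqref{eq:goal}. For the second part we may assume
$\E U(X_T)<\infty$. Then $\E[X_TY_T]<\infty$ by \eqref{eq:term}.

\emph{Step 5: transfer to $\PP$.} Let $K=1+XY$ and $\beta=\vartheta(z-XY)/K$, so
that $K=K_0\,\Exp(\int\beta\,dB^*)$. By Step~4, $d\tilde\PP=(K_T/K_0)\,d\PP^*$
defines an equivalent probability measure. Under it,
$\tilde B=B^*-\int\beta\,dt$ is a Brownian motion. Set $\rho=\Exp(\int\beta\,dB)$.
Then
\[
\Exp\Big(\int\delta\,dB^*\Big)\rho=\Exp\Big(\int(\beta+\delta)\,dB^*\Big)
=\frac K{K_0}\,\Exp\Big(\int\delta\,d\tilde B\Big).
\]
As $\delta$ is bounded, $\E\rho_T=\tilde\E[\Exp(\int\delta\,d\tilde B)_T]=1$. So
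$\rho$ is a true $\PP$-martingale.

The ratio $D=K/\rho=K_0\exp(\int\beta\delta\,dt)$ is absolutely continuous. The
first inequality in \eqref{eq:G} gives $z\vartheta\delta\ge-\varphi(\gamma)$, and
so
\[
\dot D=\frac{\vartheta\delta\,(z-XY)}{\rho}\ge
-\frac{\varphi(\gamma)}\rho-\theta_0^2D .
\]
Hence $D_t\le e^{\theta_0^2T}\big(D_T+\int_t^T\varphi(\gamma_s)/\rho_s\,ds\big)$.
Multiplying by $\rho_T$ and conditioning, we find
\[
K_t\le e^{\theta_0^2T}\,
\E\Big[K_T+\int_0^T\varphi(\gamma_s)ds\,\Big|\,\mathcal F_t\Big].
\]
The right side is a uniformly integrable martingale. By Doob's maximal inequality,
$\bar K=\sup_tK_t$ satisfies $\PP(\bar K\ge\lambda)=o(1/\lambda)$ as
$\lambda\to\infty$.

\emph{Step 6: no mass is lost.} We use a tail argument in the spirit of
\citet{AGY}. Let $M=\int\vartheta XY\,dB$. Since
$\langle M\rangle_T\le\theta_0^2T\bar K^2$, Step~5 gives
\[
\PP\big(\sup_t|M_t|\ge\lambda\big)\le\PP\big(\langle M\rangle_T\ge\lambda^2\big)
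+\lambda^{-2}\,\E\big[\langle M\rangle_T\wedge\lambda^2\big]=o(1/\lambda).
\]
The equation for $dw$ in \eqref{eq:ito} shows that
$H_t\le w(T,y)+(1+\theta_0^2T)\bar K+M_t$. So $\bar H=\sup_tH_t$ also satisfies
$\PP(\bar H\ge\lambda)=o(1/\lambda)$.

Under $\PP$, the drift of $H+\int\varphi(\gamma)\,dt$ is
$\varphi(\gamma)-\varphi(\vartheta)+z\vartheta\delta$, which is nonnegative by
\eqref{eq:G}. Stop this process at $\sigma_j$ or when $H$ reaches a level
$\lambda>H_0$. Since $H\ge U(1)-\sup_tY_t$, we may let $j\to\infty$ by dominated
convergence. We obtain
\[
v(T,x)=H_0\le\lambda\,\PP(\bar H\ge\lambda)+\E\big[H_T;\bar H<\lambda\big]
+\E\int_0^T\varphi(\gamma_t)dt .
\]
Letting $\lambda\to\infty$ and using $H_T=U(X_T)$ gives \eqref{eq:goal}. \qed

\subsection{Proof of Theorem~\ref{t:value}}\label{ap:value}

By Proposition~\ref{p:weak} it suffices to show that $v_-\ge v$, and we may assume
$v_-(T,x)<\infty$. The utilities $U_n=n(1-e^{-U/n})$ satisfy
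Assumption~\ref{a:U}, are bounded above, and increase to $U$. Their conjugates
$V_n$ increase to $V$. Let $w_n$ be their dual values. Theorem~\ref{t:saddle}
applies to $U_n$, so there is $y_n>0$ with
\[
v_-(T,x)\ge w_n(T,y_n)+xy_n\ge U_1(x/2)+xy_n/2 .
\]
Thus a subsequence of $y_n$ converges to some $y_\infty\ge0$. For $y>y_\infty$,
monotonicity in $y$ and Lemma~\ref{l:lsc} give
\[
v_-(T,x)\ge\liminf_n w_n(T,y)+xy_\infty\ge w(T,y)+xy_\infty
\ge v(T,x)-x(y-y_\infty).
\]
Let $y\downarrow y_\infty$. \qed

\subsection{Proof of Proposition~\ref{p:market}}\label{ap:market}

Choose $\varepsilon>0$ with $(1+2\varepsilon)(T+\varepsilon)=T'$. We first replace
$A(e^q)$ by a majorant that varies slowly:
\[
a(q)=\varepsilon\int_0^\infty e^{-\varepsilon h}A(e^{q-h})\,dh,\qquad q\in\R .
\]
Then $A(e^q)\le a(q)\le\theta_0^2$ and
$a'(q)=\varepsilon(A(e^q)-a(q))\ge-\varepsilon a(q)$. Integrating this identity
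and using \eqref{eq:A}, we get
\begin{equation}\label{eq:I}
I(q):=\int_0^qa(h)\,dh\le\Pi(e^q)+\theta_0^2/\varepsilon .
\end{equation}
For $q<0$ the bound is trivial. The inverse
$\Lambda:(-\infty,I(\infty))\to\R$ of $I$ is $C^2$. It satisfies
$\Lambda'=1/a(\Lambda)$ and $\Lambda''\le\varepsilon(\Lambda')^2$.

Next, let
\[
\psi(t,\ell)=\frac{\ell^2}{2(1+2\varepsilon)(t+\varepsilon)}-\kappa t,\qquad
\kappa=\frac{\theta_0^4}{8\varepsilon}+\frac{\theta_0^2}{2\varepsilon}.
\]
Then $\psi_t=-\frac{1+2\varepsilon}2\psi_\ell^2-\kappa$ and
$\psi_{\ell\ell}\le1/\varepsilon$. On the open set $\{\psi<I(\infty)\}$, solve
\[
d\ell_t=\tfrac12\gamma_t^2\,dt+\gamma_t\,dB_t,\qquad\ell_0=0,\qquad
\gamma_t^2=a\big(\Lambda(\psi(t,\ell_t))\big).
\]
The coefficients are bounded and locally Lipschitz. Put
$N_t=\exp\Lambda(\psi(t,\ell_t))$, so that $N_0=1$. Since
$\Lambda'=\gamma^{-2}$, the drift of $dN/N$ is
\[
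\Lambda'\Big[\psi_t+\frac{\gamma^2}2(\psi_\ell+\psi_{\ell\ell})\Big]
+\frac{\gamma^2}2\big(\Lambda''+(\Lambda')^2\big)\psi_\ell^2
\le\frac1{\gamma^2}\Big[-\frac\varepsilon2\psi_\ell^2
+\frac{\theta_0^2}2|\psi_\ell|+\frac{\theta_0^2}{2\varepsilon}-\kappa\Big]\le0 .
\]
So $N$ is a positive local supermartingale. The solution could leave the open set
only if $N\to\infty$, which has probability zero. It therefore exists on $[0,T]$,
and $\E N_t\le1$.

Since $\gamma_t^2\ge A(N_t)$, we have $\varphi(\gamma_t)\le N_t$. Thus $\gamma$ is
a control. Finally $\ell=-\log Z^\gamma$, and by \eqref{eq:I},
\[
\ell_T^2=2T'\big(I(\log N_T)+\kappa T\big)
\le2T'\,\Pi(N_T)+2T'\big(\theta_0^2/\varepsilon+\kappa T\big).
\]
This is the required bound. \qed

\subsection{Proof of Proposition~\ref{p:investor}}\label{ap:investor}

Let $k=\sqrt{2T'\Pi(n)}/T$ and $m_0=k^2e^{kT}$. Both tend to infinity with $n$.
Take $n$ so large that $n>x_0$ and $m_0\ge1\vee x_0$. We must bound the payoff
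below by $c\,e^{kT}$. If $\E\int_0^TF(\Sigma_t)dt\ge e^{kT}$, the zero portfolio
does this with $c=1$. So assume the opposite inequality.

Put $s_t=\theta_t^{-2}$. Then $f(s_t)\le F(\Sigma_t)$, so $s$ is integrable by
\eqref{eq:A}. The investor holds $\alpha_t=k\,\nu(\Sigma_t)/\theta_t$ until
$\sigma=\inf\{t:X_t=n\}\wedge T$, and only the bond afterwards. Before $\sigma$,
\[
dX_t/X_t=k\,dt+k\sqrt{s_t}\,dB_t .
\]
Hence $M_t=e^{-kt}X_t/x_0$, stopped at $\sigma$, is a bounded positive martingale.
Define $d\tilde\PP=M_\sigma\,d\PP$. Before $\sigma$, the process
$\ell=\log(X/x_0)$ satisfies
\[
d\ell_t=\big(k+\tfrac12k^2s_t\big)dt+k\sqrt{s_t}\,d\tilde B_t ,
\]
where $\tilde B$ is a $\tilde\PP$-Brownian motion.

The function $g(\ell)=\int_0^\ell A(m_0e^q)\,dq$ is concave and $C^1$, with
$0<g'\le\theta_0^2$. Since $e^{\ell_t}\ge M_t$, the inequality in \eqref{eq:A}
gives $g'(\ell_t)s_t\le1+F(\Sigma_t)/(m_0M_t)$. Therefore
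\[
\tilde\E\int_0^\sigma g'(\ell_t)s_t\,dt
\le T+\frac1{m_0}\,\E\int_0^\sigma F(\Sigma_t)\,dt\le T+\frac1{k^2}.
\]
In particular $\int g'(\ell)\sqrt s\,d\tilde B$, stopped at $\sigma$, is a
square-integrable $\tilde\PP$-martingale. By concavity and the It\^o--Tanaka
formula,
\[
\tilde\E\,g(\ell_\sigma)\le\theta_0^2kT+\tfrac12k^2T+\tfrac12
=\frac{T'}T\,\Pi(n)+O(k).
\]
Here and below, the error terms are uniform over models.

In the other direction, $g(\ell)\ge-\theta_0^2e^{-\ell}$ for all $\ell$, and
$\tilde\E\,e^{-\ell_\sigma}\le\tilde\E[1/M_\sigma]=1$. On the event
$\{X_\sigma=n\}$, \eqref{eq:A} gives
\[
g(\ell_\sigma)=\Pi(m_0n/x_0)-\Pi(m_0)\ge\Pi(n)-\theta_0^2\log m_0=\Pi(n)-O(k).
\]
Since $k=o(\Pi(n))$, these bounds imply
$\tilde\PP(X_\sigma=n)\le T'/T+o(1)$. On the complementary event $\sigma=T$, and
so
\[
\E X_T\ge x_0e^{kT}\,\tilde\PP(X_\sigma<n)
\ge x_0\big(1-T'/T-o(1)\big)e^{kT}.
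\]
The claim follows with $c=1\wedge\frac12x_0(1-T'/T)$. \qed

\end{document}
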